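\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}

\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\cT{{\mathcal T}}
\def\cW{{\mathcal W}}
\def\cY{{\mathcal Y}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\epsilon}
\def\Lip{\mathrm{Lip}}
\def\one{\mathbf{1}}
\def\ba{\bar\alpha}
\def\Zi{Z^{(i)}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inter}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

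\title{Sharp thresholds for overlearning:\\ seeing the future one date at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Reppen and Soner showed that feedback controls trained on $n$ sample paths
become anticipative on the training set if the networks grow without bound
before $n$ does. We determine when this happens if the two grow together.
Suppose that the feedbacks are $K$-Lipschitz, the noise has dimension $d$,
and the actions move a $p$-dimensional state in all directions. Then
foresight reaches the decision at date $t$ when $K$ is of order $n^{1/D_t}$,
where
\[
D_t=\max_{1\le r\le t}\ \min\big\{(p+d)r,\ d\,(r+(r+1)+\dots+t)\big\}.
\]
These thresholds are sharp up to constant factors and are attained by ReLU
networks with $O(n)$ parameters. Between consecutive thresholds, the
in-sample value converges almost surely to the value of a problem in which
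the future is revealed at an intermediate date. We also identify all limiting
pairs of in-sample and out-of-sample performances, and give a necessary and
sufficient condition for uniform generalization.
\end{abstract}

\section{Introduction}

A widely used way to solve a hedging or investment problem is to represent
the feedback control by neural networks and to minimize its average cost over
a set of trajectories of the noise. The method was proposed for general
control problems in \cite{HE} and developed for hedging in \cite{BGTW}.
Reppen and Soner \cite{RS} analyzed it as \emph{dynamic deep empirical risk
minimization} and identified a failure that they named \emph{overlearning}.
A large network can recognize a training trajectory from the current
observation, and then act on the future of that trajectory. Their main
result, \cite[Theorem 7.1]{RS}, lets first the networks and then the sample
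size $n$ tend to infinity. It bounds the limit of the in-sample value by the
value of the anticipative problem. With the limits taken in the opposite
order, they recover the true optimal value.

Neither iterated limit says what happens when the networks and the sample
grow together. In their conclusions, Reppen and Soner ask how overlearning
depends on the dimension, and they point to the spacing of the data and the
regularity of the networks as the relevant quantities. We answer this question
for a fixed horizon, with regularity measured by the Lipschitz constant $K$.
This is the regularization proposed in \cite[Remark 7.7]{RS}.

We find one transition for each decision date. As $K$ increases, the last
decision is the first to become anticipative, then the one before it, and so
on. Theorem \ref{t.main} places the transition for date $t$ at
$K\asymp n^{1/D_t}$, with no logarithmic loss. Theorem \ref{t.stairs}
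identifies the limit between two transitions: it is the value for an investor
who is told the whole trajectory at date $t$. Only the lowest of these values
appears in \cite{RS}. The results hold for each individual problem that
satisfies a smoothness and a rank condition. They need no Markov structure
and no convexity of the cost.

The exponents $D_t$ increase with $t$ and are not bounded by the input
dimension of the networks. Take the Merton problem with one stock and twelve
periods, in which each network has two inputs. Overlearning starts there at
$K\asymp n^{1/20}$. The reason is that an action can write a very small
signal into the state, which later feedbacks amplify by a factor $K$ per
period. Earlier feedbacks can also spread the training states apart, so that
more trajectories can be recognized.

Other work on this method has concentrated on conditions under which it
succeeds. Backward schemes are analyzed in \cite{HPBL}. Baros, Cohen and
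Reisinger \cite{BCR} start from the result of \cite{RS} and prove that
entropy-regularized mean-field networks have a generalization error of order
$1/n$. He, Filipovi\'c and Gonon \cite{HFG} prove approximation and
estimation bounds for random feature policies. Their stability estimate
contains the geometric amplification mentioned above, as an upper bound.
Approximation of the value by Lipschitz feedbacks is studied in \cite{BCSW}.
These results do not locate the onset of overlearning. For static learning,
the complexity of Lipschitz classes is well understood \cite{KT,vLB}. In
particular, following \cite{BS}, Wu, Huang and Zhang \cite{WHZ} show that
fitting $n$ noisy labels in $\R^d$ requires a Lipschitz constant of order
$n^{1/d}$. This corresponds to our first exponent $D_1=d$, which is therefore
not new. To our knowledge, the later thresholds and the intermediate limits
are new.

Several ideas in the proofs come from elsewhere. Steering an expanding map by
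a tiny perturbation is the targeting method of chaos control
\cite{SOGY,HGO}. That iteration can increase statistical capacity is known for
recurrent networks \cite{KS}, and Ng and Jordan \cite{NJ} show that the
dynamics can destroy uniform convergence even for a simple class of policies.
We separate trajectories with random periodic features, similar to those of
\cite{RR}, and average a two-point estimate over the random map, as in
projection theorems \cite{HK}. Narrow spikes that fit the data at little
out-of-sample cost are familiar from interpolating estimators \cite{BHM}. Our
entropy bound applies the counting argument of Kolmogorov and Tikhomirov
\cite{KT} at a different scale on each date.

Sections \ref{s.notation}--\ref{s.erm} set up the control problem, its
relaxations and the training procedure, and Section \ref{s.examples} gives
examples. Section \ref{s.over} states the main theorems and constructs the
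networks that overlearn. Section \ref{s.est} proves the matching estimates and
completes the proofs. Section \ref{s.concl} lists what remains open.

\section{Notation and Conventions}
\label{s.notation}

We mostly follow the notation of \cite{RS}. The horizon $T\ge2$ is fixed and
$\cT:=\{0,\dots,T-1\}$. A subscript in parentheses, as in $z_{(u)}$, denotes a
sequence up to date $u$. We write $|\cdot|$ for the Euclidean norm or the
length of an interval, $|\cdot|_1$ for the $\ell^1$ norm, and $\|\cdot\|$ for
the operator norm. Cubes are compact and parallel to the axes. Positive
constants $c,C$ may change from line to line. They never depend on $n$ or $K$.

A \emph{network} is a finite composition of affine maps and coordinatewise
positive parts. Its \emph{size} is its number of nonzero parameters. Networks
are Lipschitz. Maxima, minima and absolute values are networks, and a
continuous function of one variable with $N$ affine pieces is a network of
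size $O(N)$ with one hidden layer.

We use two classical results. First, networks are uniformly dense in the
continuous functions on any cube \cite{LLPS}. Second, if $U_1,\dots,U_n$ are
$[-1,1]$-valued and adapted to a filtration $(\mathcal F_i)$, the
Hoeffding--Azuma inequality \cite{Hoe,Az} states that
\begin{equation}
\label{e.azuma}
\P\Big(\sum_{i=1}^n\big(U_i-\E[U_i\,|\,\mathcal F_{i-1}]\big)\ge n\eps\Big)
\le e^{-n\eps^2/2}.
\end{equation}

\section{Feedback Controls}
\label{s.problem}

\subsection{Dynamics and Cost}

The noise $Z=(Z_1,\dots,Z_T)$ has components in $\R^d$ and law $\mu$, and
$Z_0=0$. States lie in $\R^p$. Actions lie in a compact convex set
$\cA\subset\R^m$ with nonempty interior. For $\alpha\in\cA^T$ and a trajectory
$z$, the state starts from a fixed point $x_0$ and solves
\[
x_{u+1}=f(u,x_{(u)},\alpha_u,z_{(u+1)}),\qquad u\in\cT.
\]
Denote the solution by $x(\alpha,z)$. The \emph{observation} at date $u$ and
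the pathwise \emph{cost} are
\[
y_u(\alpha,z):=(x_u(\alpha,z),z_u)\in\R^{p+d},\qquad
\ell(\alpha,z):=\varphi(x(\alpha,z),\alpha,z),
\]
where $\varphi$ is given. Note that $y_u$ depends only on
$\alpha_0,\dots,\alpha_{u-1}$ and $z_{(u)}$.

Let $\cC$ be the set of \emph{feedbacks} $a=(a_u)_{u\in\cT}$, where each
$a_u:\R^{p+d}\to\cA$ is continuous. Along $z$, a feedback generates the actions
$\alpha^a_u(z)=a_u(y_u(\alpha^a(z),z))$. We set
\[
\ell(a,z):=\ell(\alpha^a(z),z),\qquad v(a):=\E[\ell(a,Z)],\qquad
v^*:=\inf_{a\in\cC}v(a).
\]

\subsection{Assumptions}

The next two assumptions are in force throughout.

\begin{assumption}[Regularity]
\label{a.reg}
Each $f(u,\cdot)$ is continuously differentiable. The cost $\ell$ is
continuous and bounded. The law of $Z_{(T-1)}$ has a Lebesgue density.
\end{assumption}

By scaling, we take $|\ell|\le1$. Unbounded costs are treated in Remark
\ref{r.unbounded}. The second assumption counts the directions in which an
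action moves the state. Consider the $p\times m$ matrix
\[
J_u(\alpha,z):=\frac{\partial x_{u+1}}{\partial\alpha_u}(\alpha,z),
\]
which depends only on $\alpha_0,\dots,\alpha_u$ and $z_{(u+1)}$.

\begin{assumption}[Rank]
\label{a.rank}
There is $q\in\{1,\dots,p\}$ such that, for $1\le u\le T-2$, the rank of
$J_u(\alpha,z)$ is at least $q$ for $(\mathrm{Lebesgue}\otimes\mu)$-almost
every $(\alpha,z)$.
\end{assumption}

Our upper and lower bounds match when $q=p$.

\section{Partial Foresight}
\label{s.relax}

For $0\le t\le T$, let $\ell^-_t(\alpha,z)$ and $\ell_t^+(\alpha,z)$ be the
minimum and the maximum of $\ell(\alpha',z)$ over all $\alpha'\in\cA^T$ with
$\alpha'_u=\alpha_u$ for $u<t$. These functions are continuous, since $\cA$ is
compact. For $a\in\cC$, write $\ell_t^\pm(a,z):=\ell^\pm_t(\alpha^a(z),z)$ and
define
\begin{equation}
\label{e.vt}
w_t^\pm(a):=\E[\ell_t^\pm(a,Z)],\qquad v^*_t:=\inf_{a\in\cC}w_t^-(a).
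\end{equation}
Thus $v_t^*$ is the value for an investor who uses a feedback before date $t$
and knows all of $Z$ from date $t$ on. It is an information relaxation without
penalty, in the spirit of \cite{BSS}. We have
\[
v^*_{nt}=v_0^*\le v_1^*\le\dots\le v_T^*=v^*,
\]
where $v_{nt}^*=\E[\min_\alpha\ell(\alpha,Z)]$ is the anticipative value of
\cite{RS}. We also need the bounded planar set
\begin{equation}
\label{e.Pt}
\cP_t:=\big\{(l,v(b))\ :\ b\in\cC,\ \ w_t^-(b)\le l\le w_t^+(b)\big\}.
\end{equation}

\section{Empirical Risk Minimization with a Lipschitz Constraint}
\label{s.erm}

The training set $\cL_n=\{Z^{(1)},\dots,Z^{(n)}\}$ consists of the first $n$
terms of an independent sequence with law $\mu$. The empirical loss is
\[
L(a;\cL_n):=\frac1n\sum_{i=1}^n\ell(a,\Zi).
\]
Let $\Lip_K$ be the set of $a\in\cC$ for which every $a_u$ is $K$-Lipschitz,
and let $\pi$ be the Euclidean projection onto $\cA$. The hypothesis space
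$\cN_{k,K}$ consists of all $a\in\Lip_K$ of the form $a_u=\pi\circ h_u$, with
networks $h_u$ of size at most $k$. We also allow $k=\infty$, with
$\cN_{\infty,K}:=\Lip_K$. The in-sample value and the uniform generalization
error are
\[
V^*_{k,K}(\cL_n):=\inf_{a\in\cN_{k,K}}L(a;\cL_n),\qquad
G_{k,K}(\cL_n):=\sup_{a\in\cN_{k,K}}|v(a)-L(a;\cL_n)|.
\]
Both are semicontinuous in the data, hence measurable.

\section{Examples}
\label{s.examples}

The following models satisfy Assumption \ref{a.rank} with $q=p$.

\subsection{Merton Problem}
\label{ss.merton}

Let $Z_{u+1}$ be the returns of $d$ stocks and $\alpha_u$ the amounts invested.
With zero interest, the wealth solves $x_{u+1}=x_u+\alpha_u\cdot z_{u+1}$. Then
$J_u=z_{u+1}^\top$ is almost surely nonzero, so $q=p=1$.

Suppose that the returns are independent with a common nondegenerate Gaussian
law, that $x_0=0$, and that $\ell=e^{-x_T}$. Successive conditioning gives
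\begin{equation}
\label{e.merton}
v_t^*=c_{ad}^{\,t}\,c_{nt}^{\,T-t},\qquad
c_{ad}:=\min_{\xi\in\cA}\E\big[e^{-\xi\cdot Z_1}\big],\quad
c_{nt}:=\E\big[\min_{\xi\in\cA}e^{-\xi\cdot Z_1}\big].
\end{equation}
No single $\xi$ maximizes $\xi\cdot z$ over $\cA$ for almost every $z$. Hence
$c_{nt}<c_{ad}$, and the values $v_t^*$ are all different.

\subsection{Hedging with Frictions}

As in \cite{BGTW}, let the feedback depend on the market information $Z_u$ and
on the previous position. Then $x_{u+1}=\alpha_u$ and $q=p=m$. Payoffs and
transaction costs enter only through $\ell$, so they need not be
differentiable.

\subsection{Production Planning}

For $d$ goods with demand $z_{u+1}$ and production $\alpha_u$, the backlog
solves $x_{u+1}=x_u-\alpha_u+z_{u+1}$. Here $q=p=m=d$.

\section{Overlearning}
\label{s.over}

For an integer $j\ge1$, set $D_0(j):=0$ and
\begin{equation}
\label{e.D}
D_t(j):=\max_{1\le r\le t}\ \min\Big\{(j+d)\,r,\ \ d\sum_{i=r}^t i\Big\},
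\qquad t\ge1.
\end{equation}
Then $D_1(j)=d$. Replacing $(r,t)$ by $(r+1,t+1)$ increases both terms of the
minimum, so $D_t(j)$ is strictly increasing in $t$.

\begin{theorem}[Thresholds]
\label{t.main}
Let $1\le t\le T-1$ and $\eps>0$. There is a constant $C$ such that, for every
$n\ge C$, the following hold with probability at least $1-e^{-n/C}$.
\begin{enumerate}[{\rm(i)}]
\item $V^*_{k,K}(\cL_n)\le v_t^*+\eps$ for all $k\ge Cn$ and
$K\ge C\,n^{1/D_t(q)}$.
\item $V^*_{k,K}(\cL_n)\ge v_{t+1}^*-\eps$ for all $k$ and
$K\le C^{-1}n^{1/D_t(p)}$.
\end{enumerate}
\end{theorem}

Between the thresholds we can describe the whole set
\[
\cP_{k,K}(\cL_n):=\big\{(L(a;\cL_n),v(a))\ :\ a\in\cN_{k,K}\big\}
\]
of in-sample and out-of-sample performances.

\begin{theorem}[Limits]
\label{t.stairs}
Suppose that $q=p$, and write $D_t=D_t(p)$. Let $1\le t\le T$,
$k_n/n\to\infty$ and $K_n\to\infty$. Assume that
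\[
K_n^{D_{t-1}}/n\to0\qquad\text{and, if $t<T$,}\qquad K_n^{D_t}/n\to\infty.
\]
Then, almost surely, the Hausdorff distance between $\cP_{k_n,K_n}(\cL_n)$ and
$\cP_t$ tends to zero. In particular,
\begin{align*}
\lim_{n\to\infty}V^*_{k_n,K_n}(\cL_n)&=v_t^*,\\
\lim_{n\to\infty}G_{k_n,K_n}(\cL_n)&=
\sup_{b\in\cC}\ \max\{v(b)-w_t^-(b),\ w_t^+(b)-v(b)\}.
\end{align*}
Moreover, almost surely, every sequence $A_n\in\cN_{k_n,K_n}$ with
$L(A_n;\cL_n)-V^*_{k_n,K_n}(\cL_n)\to0$ satisfies $w_t^-(A_n)\to v_t^*$.
\end{theorem}

For $t=T$, the last assertion is consistency: $v(A_n)\to v^*$. For $t<T$, it
says that training selects early actions suited to an investor who will learn
the future at date $t$.

Both theorems are proved in Section \ref{ss.conv}. Their constructive half is
the following result, proved in Sections \ref{ss.carrier}--\ref{ss.memo}.

\begin{proposition}
\label{p.attain}
Let $1\le t\le T-1$, $b\in\cC$, $l\in[w_t^-(b),w_t^+(b)]$ and $\eps>0$. There
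is a constant $C$ with the following property. For every $n\ge C$, with
probability at least $1-e^{-n/C}$, some
$\hat a\in\cN_{Cn,\,Cn^{1/D_t(q)}}$ satisfies
\[
|L(\hat a;\cL_n)-l|\le\eps\qquad\text{and}\qquad|v(\hat a)-v(b)|\le\eps.
\]
\end{proposition}

\begin{remark}[Comparison with \cite{RS}]
Theorem 7.1 of \cite{RS} corresponds to the case $t=1$, with no restriction on
$k$ and $K$. It needs no differentiability, density or rank condition, and
assumes instead that the data are distinct at every date in $\cT$. Since
$Z_0=0$, this can hold only from date one on. The initial action is common to
all trajectories, which is why the lowest limit above is $v_1^*$ and not
$v^*_{nt}$. The two agree when the initial action is prescribed, as in the
two-period examples of \cite{RS}. By \eqref{e.merton}, they differ in general.
\end{remark}

\begin{remark}[Unbounded costs]
\label{r.unbounded}
Theorem \ref{t.stairs} remains true if $\ell$ is continuous and
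$F(Z):=\max_\alpha|\ell(\alpha,Z)|$ is integrable. Indeed, truncating $\ell$ at
$\pm N$ changes $v(a)$ and $w_t^\pm(a)$ by at most $\E[(F(Z)-N)^+]$. It changes
$L(a;\cL_n)$ by at most the empirical mean of $(F-N)^+$. These bounds are
uniform in $a$, so we may let $n\to\infty$ and then $N\to\infty$. This covers
the Gaussian model of Section \ref{ss.merton}.
\end{remark}

\subsection{The Exponents}

Formula \eqref{e.D} has an informal explanation, which the proofs follow. Put
$s=t-r+1$. A change of size $K^{-(r-1)}$ in the action at date $s$ can grow to
order one by date $t$. A $K$-Lipschitz feedback can assign such changes freely
to observations that are $K^{-r}$ apart. What matters is therefore the number
of observations at date $s$ that are distinguishable at this scale. It is at
most of order $K^{(p+d)r}$, as they lie in $\R^{p+d}$. It is also at most of
order $K^{d(r+\dots+t)}$, as the observation has Lipschitz constant
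$O(K^{s-j})$ in $z_j$. The best date $s$ gives $D_t(p)$.

For the Merton problem and for production planning,
\[
D_t(1)=\max\{dt,\ (d+1)(t-1)\},\qquad D_t(d)=\max\{dt,\ 2d(t-1)\}.
\]
If $p+d\ge dt(t+1)/2$, then $D_t(p)=dt(t+1)/2$. With one stock the exponents
are $1,2,4,6,\dots$. For instance, when $T=5$ and $K_n=n^\vartheta$, the
in-sample value has the following limits.
\[
\begin{array}{c|ccccc}
\vartheta&(0,\frac16)&(\frac16,\frac14)&(\frac14,\frac12)&(\frac12,1)&(1,\infty)\\[2pt]
\hline
\text{limit}&v^*&v_4^*&v_3^*&v_2^*&v_1^*
\end{array}
\]

\subsection{The Target and the Carrier}
\label{ss.carrier}

Fix $t,b,l$ as in Proposition \ref{p.attain} and $\eps\in(0,1)$. It suffices to
obtain errors bounded by $\eps$ times a constant depending only on $T$. We
first choose anticipative \emph{target} actions whose expected cost is close to
$l$. We then define a feedback, the \emph{carrier}, that does not depend on the
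data. The data will be stored by modifying the carrier at a single date.

Choose a cube $Q_0\subset\R^d$ such that $Q:=Q_0^T$ has $\mu(Q)\ge1-\eps$. Let
$\cY\subset\R^{p+d}$ be a cube containing $y_u(\alpha,z)$ for all $u\in\cT$,
$\alpha\in\cA^T$ and $z\in Q$. Uniform continuity and induction on the date give
the following stability property.
\begin{itemize}
\item[(S)] For $a\in\cC$ and $\eps'>0$ there is $\eta>0$ such that, for all
$z\in Q$, $\alpha\in\cA^T$ and $j\in\cT$,
\[
\max_{u\le j}|\alpha_u-a_u(y_u(\alpha,z))|\le\eta
\quad\Longrightarrow\quad
\max_{u\le j}|\alpha_u-\alpha_u^a(z)|\le\eps'.
\]
\end{itemize}

\begin{lemma}
\label{l.target}
There are networks $\beta_u$, $u\in\cT$, that map $\cY$ into $\inter\cA$, a
finite set $\Gamma\subset\inter\cA$, and a Borel map $\ba:Q\to\cA^T$ such that:
\begin{enumerate}[{\rm(a)}]
\item $\ba_u(z)=\beta_u(y_u(\ba(z),z))$ for $u<t$, and $\ba_u(z)\in\Gamma$ for
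$u\ge t$;
\item $\big|\int_Q\ell(\ba(z),z)\,\mu(dz)-l\big|\le3\eps$, and
$|\ell(\pi\circ\beta,z)-\ell(b,z)|\le\eps$ on $Q$;
\item $J_u(\ba(z),z)$ has rank at least $q$ for $1\le u\le T-2$ and
$\mu$-almost every $z\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\in[-\infty,\infty]$, let $\ell^\lambda(z)$ equal $\ell_t^-(b,z)$ if
the first coordinate of $z_1$ is at most $\lambda$, and $\ell_t^+(b,z)$
otherwise. As $Z_1$ has a density, $\E[\ell^\lambda(Z)]$ is continuous in
$\lambda$, so it equals $l$ for some $\lambda$. Let
$\Gamma_0\subset\inter\cA$ be a sufficiently fine finite net of $\cA$. By
minimizing or maximizing over $\Gamma_0^{T-t}$, we obtain Borel maps
$g_u:Q\to\Gamma_0$, $u\ge t$, such that using $b$ before date $t$ and $g$ from
then on costs within $\eps$ of $\ell^\lambda(z)$. The integral of this cost over
$Q$ is within $2\eps$ of $l$.

Contract $b_u$ slightly towards an interior point of $\cA$ and approximate the
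result on $\cY$. This gives networks $\beta_u^0$ that map $\cY$ into
$\inter\cA$ and are as close to $b_u$ on $\cY$ as we wish. For
$\xi=(\xi_u)_{u\in\cT}$ in a small ball around $0\in\R^{mT}$, put
$\beta_u:=\beta_u^0+\xi_u$. Define $\ba_u$ by the recursion in (a) for $u<t$,
and by $\ba_u:=g_u+\xi_u$ for $u\ge t$. Let
$\Gamma:=\bigcup_{u\ge t}(\Gamma_0+\xi_u)$. If the approximation is close enough
and the ball small enough, then $\Gamma$ and $\beta_u(\cY)$ lie in $\inter\cA$,
and (b) holds by (S), for every such $\xi$.

For fixed $z$, the difference $\ba_u(z)-\xi_u$ depends only on
$\xi_0,\dots,\xi_{u-1}$. By Fubini's theorem, preimages of Lebesgue null sets
under $\xi\mapsto\ba(z)$ are therefore null. Assumption \ref{a.rank} and another
use of Fubini's theorem show that (c) holds for almost every $\xi$.
\end{proof}

\paragraph{Good trajectories.}
If $J$ is a nonzero matrix, then $\nu^\top Je\neq0$ for almost every pair of
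unit vectors $(\nu,e)$. By (c) and Fubini's theorem, we can thus fix unit
vectors $\nu\in\R^p$ and $e\in\R^m$ with $\nu^\top J_u(\ba(z),z)e\ne0$ for
$1\le u\le T-2$ and $\mu$-almost every $z\in Q$.

Let $\psi_j(\cdot\,|\,z_{(j-1)})$ be the conditional density of $Z_j$, for
$1\le j\le T-1$. Given $\kappa>0$ and $1\le u\le t$, let $\cG_u$ be the set of
trajectories $z$ such that
\begin{itemize}
\item $z_j\in Q_0$ and $\psi_j(z_j\,|\,z_{(j-1)})\le1/\kappa$ for $1\le j\le u$;
\item for $1\le j<u$, some $q\times q$ submatrix of $J_j(\ba(z),z)$ has least
singular value at least $2\kappa$.
\end{itemize}
By (a), for $j<t$ the matrix $J_j(\ba(z),z)$ depends only on $z_{(j+1)}$. Hence
the second condition makes sense whenever the first holds, and membership in
$\cG_u$ is determined by $z_{(u)}$. Set
\[
\cG:=\big\{z\in Q\cap\cG_t\ :\ |\nu^\top J_u(\ba(z),z)e|\ge2\kappa
\ \text{ for }1\le u\le T-2\big\}.
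\]
As $\kappa\downarrow0$, this set increases to $Q$ up to a null set. Fix $\kappa$
so that $\mu(\cG)\ge1-2\eps$.

\paragraph{Tracking.}
Given $\eta>0$, we say that $\alpha\in\cA^T$ \emph{tracks the target} along
$z\in Q$ up to date $j$ if, for every $u\le j$,
\[
|\alpha_u-\beta_u(y_u(\alpha,z))|\le\eta\quad\text{when }u<t,\qquad
|\alpha_u-\ba_u(z)|\le\eta\quad\text{when }u\ge t.
\]
By (S) for $\pi\circ\beta$, Lemma \ref{l.target} and uniform continuity, we can
fix $\eta\in(0,1)$ so that the following hold for all $z\in Q$ and
$\alpha\in\cA^T$.
\begin{itemize}
\item[(T1)] The closed $\eta$-neighborhoods of $\Gamma$ and of the sets
$\beta_u(\cY)$ lie in $\cA$.
\item[(T2)] If $\alpha$ tracks the target up to date $j$, with $1\le j\le T-2$,
then $\|J_j(\alpha,z)-J_j(\ba(z),z)\|\le\kappa$.
\item[(T3)] If $\alpha$ tracks the target up to date $T-1$, then
$|\ell(\alpha,z)-\ell(\ba(z),z)|\le\eps$.
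\item[(T4)] If $|\alpha_u-\beta_u(y_u(\alpha,z))|\le\eta$ for all $u\in\cT$,
then $|\ell(\alpha,z)-\ell(b,z)|\le2\eps$.
\end{itemize}

\paragraph{The carrier.}
Let $r$ attain the maximum defining $D_t(q)$, and put
\[
s:=t-r+1\in\{1,\dots,t\}.
\]
Let $\sigma(\tau):=\mathrm{dist}(\tau,\Z)$. Choose disjoint closed intervals
$B_\gamma\subset(0,\eps)$ of positive length, one for each $\gamma\in\Gamma$.
Choose continuous, piecewise affine, $1$-periodic functions
$\chi:\R\to[0,\infty)$ and $\zeta:\R\to\R^m$ such that $\chi=0$ on $[\eps,1]$
and
\[
\chi(\tau)=\diam\cA,\qquad \zeta(\tau)=\gamma+\eta\tau e\qquad
\text{for }\tau\in B_\gamma .
\]
For $\xi\in\R^m$, let $R(\xi,\tau)$ be the point of the cube
$\xi+[-\chi(\tau),\chi(\tau)]^m$ nearest to $\zeta(\tau)$. It is computed
coordinatewise by a maximum and a minimum. By (T1), for $\xi\in\cA$,
\begin{equation}
\label{e.R}
R(\xi,\tau)=\xi\quad\text{if }\tau\in[\eps,1]+\Z,\qquad
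R(\xi,\tau)=\zeta(\tau)\in\cA\quad\text{if }\tau\in B_\gamma+\Z .
\end{equation}

Let $\omega$ be a collection of independent uniform variables
$W_{u,j}\in[0,1]^{p+d}$ and $\theta_{u,j},\theta_u\in[0,1]$, for $u\in\cT$ and
$1\le j\le m$. For $K\ge2$ and $y\in\cY$ with state component $x$, define
\[
h_u(y):=
\begin{cases}
\beta_u(y),&u\in\{0,s\},\\[2pt]
\beta_u(y)+\dfrac{\eta}{\sqrt m}\big(\sigma(KW_{u,j}\cdot y+\theta_{u,j})\big)_{j\le m},
&0<u<s,\\[6pt]
\beta_u(y)+\eta\,\sigma(K\nu\cdot x)\,e,&s<u<t,\\[2pt]
R\big(\beta_u(y),K\nu\cdot x+\theta_u\big),&u\ge t,\ u>s.
\end{cases}
\]
The second line spreads the states, the third amplifies a signal, and the
fourth turns the signal into actions. Extend $h_u$ to $\R^{p+d}$ by first
projecting onto the cube $\cY$. The carrier is $a^\circ_u:=\pi\circ h_u$, and
its observations are denoted by
\[
Y_u(z)=(X_u(z),z_u):=y_u(\alpha^{a^\circ}(z),z).
\]

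For the rest of this section, constants may depend on the objects fixed above,
but not on $K$, $n$, $\omega$ or the trajectory. Only $O(K)$ periods of
$\sigma,\chi,\zeta$ are used on $\cY$. Hence $h_u$ is a $CK$-Lipschitz network
of size at most $CK$ and depth at most $C$. By (T1), the projection $\pi$ has no
effect before date $t$, and along every $z\in Q$ the carrier tracks the target
up to date $t-1$.

\subsection{Separation}

The exponent $D_t(q)$ enters through the next estimate.

\begin{lemma}
\label{l.sep}
Let $Z,Z'$ have law $\mu$, with $Z,Z',\omega$ independent. There is a constant
$C_1$ such that, for all $K\ge2$,
\[
\P\big(Z,Z'\in\cG,\ |Y_s(Z)-Y_s(Z')|\le K^{-r}\big)\le C_1K^{-D_t(q)}.
\]
\end{lemma}

\begin{proof}
For $1\le u\le s$, set
\[
F_u(\delta):=\P\big(Z,Z'\in\cG_u,\ |Y_u(Z)-Y_u(Z')|\le\delta\big).
\]
We show by induction on $u$ that
\begin{equation}
\label{e.F}
F_u(\delta)\le C\big(\delta^{q+d}+\delta^{ud}K^{-du(u-1)/2}\big)
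\qquad\text{for }K^{-(t-u+1)}\le\delta\le1 .
\end{equation}
The lemma follows with $u=s$ and $\delta=K^{-r}$, because $\cG\subset\cG_s$ and
$sr+s(s-1)/2=r+\dots+t$. For $u=1$, the density bound in $\cG_1$ gives
$F_1(\delta)\le C\delta^d$, as required. Now assume \eqref{e.F} for some
$1\le u<s$, and let $K^{-(t-u)}\le\delta\le1$.

\emph{Step 1: one random transition.}
Fix $z,z'\in\cG_{u+1}$. Only their first $u+1$ components matter, so we may take
$z,z'\in Q$. Condition on the components of $\omega$ with dates before $u$. This
fixes $y:=Y_u(z)$, $y':=Y_u(z')$ and $\Delta:=|y-y'|$. We claim that the
conditional probability satisfies
\begin{equation}
\label{e.anti}
\P\big(|X_{u+1}(z)-X_{u+1}(z')|\le\delta\big)
\le C\min\Big\{1,\Big(\frac{\delta}{1\wedge K\Delta}\Big)^q\Big\}.
\end{equation}
We may assume $\Delta>0$. The phases
$\theta_j':=KW_{u,j}\cdot y'+\theta_{u,j}$, taken modulo one, are jointly
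independent of $(W_{u,j})_j$. Condition on them too, which fixes $X_{u+1}(z')$.

Modulo one, the phases at $y$ are $\theta_j'+KW_{u,j}\cdot(y-y')$. They are
independent, and each has a law that is a mixture of uniform laws on intervals
of length at least $K\Delta/\sqrt{p+d}$. Modulo one, their densities are thus at
most $C/(1\wedge K\Delta)$. On a period, $\sigma$ is two-to-one with slopes
$\pm1$. Hence the coordinates of the action $\alpha_u$ along $z$ are
independent, with densities at most $C/(1\wedge K\Delta)$.

This action lies in the cube $\beta_u(y)+[0,\eta/(2\sqrt m)]^m$, and (T2)
applies at every point of that cube. Take the $q\times q$ submatrix of
$J_u(\ba(z),z)$ given by the definition of $\cG_{u+1}$, and condition on the
$m-q$ coordinates of $\alpha_u$ that do not index its columns. Let $\Phi$ map
the other $q$ coordinates to the coordinates of $x_{u+1}$ that index its rows.
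On a cube, the derivative of $\Phi$ is within $\kappa$ of a fixed matrix with
least singular value at least $2\kappa$. Integration along segments gives
$|\Phi(\xi)-\Phi(\xi')|\ge\kappa|\xi-\xi'|$. The preimage of a ball of radius
$\delta$ therefore has diameter at most $2\delta/\kappa$. This proves
\eqref{e.anti}.

\emph{Step 2: a recursion.}
Let $\sum'$ denote the sum over integers $j\ge0$ with $2^j\delta\le1$. The
minimum in \eqref{e.anti} is at most
\[
2^q\delta^q+2^q\sum\nolimits'2^{-jq}\,\one\{\Delta\le2^j\delta/K\}.
\]
Indeed, the first term suffices if $K\Delta>1/2$. Otherwise we use the least
$j\ge0$ with $K\Delta\le2^j\delta$. The event defining $F_{u+1}(\delta)$ also
requires $|Z_{u+1}-Z'_{u+1}|\le\delta$ and
$\psi_{u+1}(Z_{u+1}\,|\,Z_{(u)})\le1/\kappa$. Given $Z_{(u)}$, $Z'$ and
$\omega$, these two conditions hold together with probability at most
$C\delta^d$. Since $\Delta$ and membership in $\cG_u$ do not involve $Z_{u+1}$,
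we obtain
\begin{equation}
\label{e.rec}
F_{u+1}(\delta)\le C\delta^d\Big(\delta^q+
\sum\nolimits'2^{-jq}F_u(2^j\delta/K)\Big).
\end{equation}

\emph{Step 3: summation.}
All the arguments $2^j\delta/K$ lie in the range of \eqref{e.F}. The first term
of \eqref{e.F} contributes to the sum in \eqref{e.rec} at most
\[
C\delta^q\sum\nolimits'(2^j\delta)^d\le C\delta^q.
\]
The second term contributes at most
\[
CK^{-du(u+1)/2}\sum\nolimits'2^{-jq}(2^j\delta)^{ud}.
\]
If $ud<q$, this is at most $C\delta^{ud}K^{-du(u+1)/2}$. If $ud\ge q$, each
summand is at most $\delta^q$, and there are at most $1+T\log_2K$ of them. As
$K^{-du(u+1)/2}\le1/K$, the contribution is then at most $C\delta^q$. In both
cases \eqref{e.rec} gives \eqref{e.F} for $u+1$.
\end{proof}

\subsection{Steering}

We next show that one change of the action at date $s$ makes the carrier follow
the target at all later dates.

\begin{lemma}
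\label{l.steer}
There are constants $M$ and $K_0$ with the following property. For all
$K\ge K_0$, all $\omega$ and all $z\in\cG$, there is $\xi(z)\in\R^m$ with
$|\xi(z)|\le MK^{s-t}$ such that playing $\beta_s(Y_s(z))+\xi(z)\in\cA$ at date
$s$, and the feedback $a^\circ$ at all other dates, tracks the target along $z$
up to date $T-1$.
\end{lemma}

\begin{proof}
We choose $M\ge\diam\cA$ large, and then $K_0\ge M/\eta$ large. In this proof,
$c$, $C$ and the constants in $O(\cdot)$ do not depend on $M$. Define an
interval $I_s$ and actions $\alpha_s(\lambda)$, $\lambda\in I_s$, by
\[
\begin{aligned}
I_s&:=[0,MK^{s-t}],&\quad\alpha_s(\lambda)&:=\beta_s(Y_s(z))+\lambda e,&\quad&\text{if }s<t,\\
I_s&:=[0,\eta],&\alpha_s(\lambda)&:=\ba_t(z)+\lambda e,&&\text{if }s=t.
\end{aligned}
\]
These lie in $\cA$ by (T1). Using $a^\circ$ at the other dates gives a Lipschitz
curve $\lambda\mapsto\alpha(\lambda)\in\cA^T$, whose components before date $s$
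are constant. We construct compact intervals
$I_s\supset I_{s+1}\supset\dots\supset I_{T-1}$ with the following properties.
\begin{itemize}
\item[(P1)] For $\lambda\in I_u$, $\alpha(\lambda)$ tracks the target up to date
$u$.
\item[(P2)] Almost everywhere on $I_u$, $|\alpha_j'|\le CK^{j-s}$ for
$s\le j\le u$, and
\[
\alpha_u'=K^{u-s}\big(\rho_u\,e+O(1/K)\big),
\]
where the real function $\rho_u$ has constant sign and $c\le|\rho_u|\le C$.
\item[(P3)] $K^{u-s}|I_u|\ge cMK^{u-t}$ if $u<t$, and $K^{u-s}|I_u|\ge c$ if
$u\ge t$.
\end{itemize}
They hold for $u=s$ with $\rho_s=1$. Suppose that they hold for some
$u\le T-2$, and set
\[
\tau(\lambda):=K\nu\cdot x_{u+1}(\alpha(\lambda),z),\qquad\lambda\in I_u .
\]
The derivatives of $x_{u+1}$ are bounded on $\cA^T\times Q$. By (P2) and the
chain rule, $\lambda\mapsto y_{u+1}(\alpha(\lambda),z)$ is
$CK^{u-s}$-Lipschitz on $I_u$, and almost everywhere
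\[
\tau'=K^{u+1-s}\big(\rho_u\,\nu^\top J_u(\alpha(\lambda),z)e+O(1/K)\big).
\]
By (P1), (T2) and the definition of $\cG$, the factor $\nu^\top J_ue$ is within
$\kappa$ of a fixed number of modulus at least $2\kappa$. So, for large $K$,
$\tau'$ has constant sign and
\begin{equation}
\label{e.tau}
cK^{u+1-s}\le|\tau'|\le CK^{u+1-s}.
\end{equation}

\emph{Case $u+1<t$.}
By \eqref{e.tau}, $|\tau(I_u)|\le CK^{u+1-s}|I_s|\le CM/K$, which is less than
$1/2$ for large $K$. Hence $\tau(I_u)$ contains at most one kink of $\sigma$.
Choose $I_{u+1}\subset I_u$, of at least half its length, on which
$\sigma\circ\tau=\pm\tau+\mathrm{const}$. This gives (P3). On $I_{u+1}$,
\[
\alpha_{u+1}=\beta_{u+1}(y_{u+1})+\eta\,\sigma(\tau)\,e,\qquad
\alpha_{u+1}'=\pm\eta\,\tau'e+O(K^{u-s}).
\]
This gives (P1) and, by \eqref{e.tau}, also (P2).

\emph{Case $u+1\ge t$.}
By \eqref{e.tau} and (P3), $|\tau(I_u)|$ is at least $cM$ if $u=t-1$, and at
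least $cK$ if $u\ge t$. For large $M$ and $K$ it is at least $2$. Hence
$\tau(I_u)+\theta_{u+1}$ contains an integer translate of $B_\gamma$, where
$\gamma:=\ba_{u+1}(z)$. Let $I_{u+1}$ be the preimage of this translate under
the monotone map $\tau+\theta_{u+1}$. The upper bound in \eqref{e.tau} gives
(P3). By \eqref{e.R}, on $I_{u+1}$ we have
$\alpha_{u+1}=\zeta(\tau+\theta_{u+1})$. This action is within $\eta$ of
$\gamma$, and $\alpha'_{u+1}=\eta\tau'e$. Thus (P1) and (P2) hold.

Finally, take any $\lambda\in I_{T-1}$ and put
$\xi(z):=\alpha_s(\lambda)-\beta_s(Y_s(z))$. Its norm is at most $MK^{s-t}$ by
the choice of $I_s$ if $s<t$, and because $M\ge\diam\cA$ if $s=t$.
\end{proof}

\subsection{Storing the Training Set}
\label{ss.memo}

\begin{proof}[Proof of Proposition \ref{p.attain}]
With $C_1$ from Lemma \ref{l.sep}, set
\[
K:=(C_1n/\eps^2)^{1/D_t(q)},\qquad\delta:=K^{-r},
\]
and let $n$ be so large that $K\ge\max\{2,K_0\}$.

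\emph{Step 1: fixing the carrier.}
Define
\[
N(z):=\mu\big\{z'\in\cG:\ |Y_s(z')-Y_s(z)|\le\delta\big\}.
\]
By Lemma \ref{l.sep}, the mean of $\int_\cG N\,d\mu$ over $\omega$ is at most
$\eps^2/n$. Let $\cW$ be the set of $z\in Q$ such that
$K\nu\cdot X_u(z)+\theta_u\in(0,\eps)+\Z$ at some date $u\ge t$ with $u>s$.
Since $X_u$ does not depend on $\theta_u$, the mean of $\mu(\cW)$ is at most
$T\eps$. By Markov's inequality we can fix a deterministic $\omega$ with
\[
\int_\cG N\,d\mu\le3\eps^2/n,\qquad\mu(\cW)\le3T\eps .
\]
Then $\cG':=\{z\in\cG:N(z)\le\eps/n\}$ has $\mu(\cG')\ge1-5\eps$.

\emph{Step 2: selecting trajectories.}
Call an index $i$ \emph{selected} if $\Zi\in\cG'$ and
$|Y_s(\Zi)-Y_s(Z^{(j)})|>\delta$ for all $j<i$ with $Z^{(j)}\in\cG'$. Given the
earlier trajectories, $i$ fails to be selected with probability at most
$5\eps+(i-1)\eps/n\le6\eps$. By \eqref{e.azuma} and Lemma \ref{l.target}(b),
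outside an event of probability at most $3e^{-n\eps^2/2}$, all but at most
$7\eps n$ indices are selected and
\begin{equation}
\label{e.lln}
\Big|\frac1n\sum_{i:\,\Zi\in Q}\ell(\ba(\Zi),\Zi)-l\Big|\le4\eps .
\end{equation}

\emph{Step 3: the network.}
Let $\hat a_u:=a_u^\circ$ for $u\ne s$. With $\xi$ from Lemma \ref{l.steer}, let
\[
\hat a_s(y):=\pi\Big(h_s(y)+\sum_{i\text{ selected}}\xi(\Zi)
\Big(1-\frac2\delta\,|y-Y_s(\Zi)|_1\Big)^+\Big).
\]
The $i$-th summand vanishes outside the Euclidean ball of radius $\delta/2$
around $Y_s(\Zi)$, and these balls are disjoint. Hence the sum has Lipschitz
constant at most $CMK^{s-t}/\delta=CMK$. Each summand is a network of bounded
size. So $\hat a$ is $CK$-Lipschitz, and its networks have bounded depth and
size at most $C(K+n)\le Cn$.

\emph{Step 4: in-sample performance.}
Along a selected trajectory, $\hat a$ plays exactly the actions of Lemma
\ref{l.steer}. By (T3), its cost is within $\eps$ of $\ell(\ba(\Zi),\Zi)$. For
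any other index, the cost differs from the corresponding term of \eqref{e.lln}
by at most $2$. Therefore
\[
|L(\hat a;\cL_n)-l|\le\eps+14\eps+4\eps=19\eps .
\]

\emph{Step 5: out-of-sample performance.}
Selected trajectories belong to $\cG'$. So the set of $z\in\cG$ for which
$Y_s(z)$ lies in one of the balls has measure at most $n\cdot\eps/n=\eps$. Along
every other $z\in\cG\setminus\cW$, the feedbacks $\hat a$ and $a^\circ$ generate
the same actions. By \eqref{e.R} and the definition of $\cW$, these actions
satisfy the hypothesis of (T4). The excluded trajectories have total measure at
most $(3+3T)\eps$. Hence
\[
|v(\hat a)-v(b)|\le2\eps+2(3+3T)\eps. \qedhere
\]
\end{proof}

\section{Estimates and Convergence}
\label{s.est}

We now show that no Lipschitz feedback anticipates below the threshold.

\subsection{Entropy Estimates}

Assumption \ref{a.rank} and the density of the noise are not used in this
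subsection. We begin with the counting argument of \cite{KT}, in which
connectedness saves a logarithmic factor.

\begin{lemma}
\label{l.KT}
Let $0<\eta\le1$. Suppose that a compact connected subset $E$ of a Euclidean
space is a union of $N$ sets of diameter at most $\eta/K$. Then the
$K$-Lipschitz maps from $E$ to $\cA$ can be divided into at most
$(C/\eta)^mC^N$ classes of diameter at most $3\eta$ in the supremum norm. Here
$C$ depends only on $\cA$.
\end{lemma}

\begin{proof}
We may take the sets closed and nonempty. Pick a point in each, and join two
sets by an edge if they meet. The resulting graph is connected because $E$ is.
Round the value of a map at each chosen point to the lattice
$(\eta/\sqrt m)\Z^m$, with error at most $\eta/2$. Rounded values at adjacent
vertices differ by at most $3\eta$. Along a spanning tree there are thus at most
$(C/\eta)^m$ possibilities at the root, and at most $C$ at each further vertex.
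Two maps with the same rounded values differ by at most $3\eta$ on $E$.
\end{proof}

\begin{lemma}
\label{l.entropy}
Let $t\in\cT$ and $\eta\in(0,1)$, and let $Q=Q_0^T$ for a cube
$Q_0\subset\R^d$. There is a constant $C$ such that, for every $K\ge1$, the set
$\Lip_K$ can be divided into at most $\exp(CK^{D_t(p)})$ classes with
\[
|\alpha_u^a(z)-\alpha_u^{a'}(z)|\le\eta,\qquad u\le t,\ z\in Q,
\]
whenever $a$ and $a'$ are in the same class.
\end{lemma}

\begin{proof}
Since $f$ is continuously differentiable, there is $\Lambda\ge1$ such that, on
$\cA^T\times Q$ and for $u\ge1$,
\begin{equation}
\label{e.Lambda}
|y_u(\alpha,z)-y_u(\alpha',z')|\le
\Lambda\Big(\max_{j<u}|\alpha_j-\alpha_j'|+\max_{j\le u}|z_j-z_j'|\Big).
\end{equation}
For $a\in\Lip_K$, write $y_u^a(z):=y_u(\alpha^a(z),z)$. By \eqref{e.Lambda} and
induction on $u$,
\[
|y_u^a(z)-y_u^a(z')|\le C\sum_{j=1}^uK^{u-j}|z_j-z_j'|,\qquad z,z'\in Q .
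\]
The set $y_u^a(Q)$ is compact and connected, and it lies in a cube that does not
depend on $a$. Let $0<\delta\le1$. We may subdivide that cube, or subdivide the
$j$-th factor of $Q$ with mesh $c\delta K^{j-u}$ for each $j\le u$. This shows
that $y_u^a(Q)$ is a union of at most
\begin{equation}
\label{e.cover}
C\min\Big\{\delta^{-(p+d)},\ \prod_{j=1}^u\big(K^{u-j}/\delta\big)^d\Big\}
\end{equation}
sets of diameter at most $\delta$.

Put $\eta_u:=\eta\,(4\Lambda K)^{u-t}$ for $0\le u\le t$. We refine partitions of
$\Lip_K$ so that, after stage $u$, any two members of a class satisfy
$|\alpha_j^a-\alpha_j^{a'}|\le\eta_j$ on $Q$ for all $j\le u$. The action
$\alpha_0^a$ is a single point of $\cA$, so $(C/\eta_0)^m$ classes suffice at
stage $0$.

For $1\le u\le t$, take a class of stage $u-1$ and a member $\tilde a$ of it.
Let $E:=y_u^{\tilde a}(Q)$. By \eqref{e.Lambda}, every $a$ in the class
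satisfies
\[
|y_u^a(z)-y_u^{\tilde a}(z)|\le\Lambda\eta_{u-1}=\frac{\eta_u}{4K},\qquad z\in Q.
\]
Split the class by applying Lemma \ref{l.KT}, with $\eta_u/6$ in place of
$\eta$, to the restrictions of the maps $a_u$ to $E$. If $a,a'$ are in the same
subclass, comparison at the point $y_u^{\tilde a}(z)\in E$ gives
\[
|a_u(y_u^a(z))-a_u'(y_u^{a'}(z))|\le
\frac{\eta_u}4+\frac{\eta_u}2+\frac{\eta_u}4=\eta_u .
\]

It remains to count the subclasses. Let $r:=t-u+1$ and use \eqref{e.cover} with
$\delta=\eta_u/(6K)=cK^{-r}$. The number $N$ in Lemma \ref{l.KT} is then at most
\[
C\min\big\{K^{(p+d)r},\ K^{d(r+\dots+t)}\big\}\le CK^{D_t(p)}.
\]
Summing over the stages, the logarithm of the final number of classes is at most
$C(K^{D_t(p)}+t\log K)$. This is at most $CK^{D_t(p)}$, since $D_t(p)\ge1$ when
$t\ge1$.
\end{proof}

\begin{proposition}
\label{p.uniform}
Let $t\in\cT$ and $\eps>0$. There is a constant $C$ such that, if $K\ge1$ and
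$n\ge CK^{D_t(p)}$, then with probability at least $1-e^{-n/C}$,
\[
w_{t+1}^-(a)-\eps\le L(a;\cL_n)\le w_{t+1}^+(a)+\eps
\qquad\text{for all }a\in\Lip_K .
\]
\end{proposition}

\begin{proof}
Choose $Q=Q_0^T$ with $\mu(Q)\ge1-\eps$. The functions
$\ell_{t+1}^\pm(\alpha,z)$ depend on $\alpha$ only through
$\alpha_0,\dots,\alpha_t$. Choose $\eta$ so that, for $z\in Q$, they change by
at most $\eps$ when each of these actions moves by at most $\eta$. Pick one
representative $\tilde a$ from each class of Lemma \ref{l.entropy}.

Consider the event that at most $2\eps n$ training trajectories lie outside $Q$,
and that for every representative the empirical means of
$\ell^\pm_{t+1}(\tilde a,\cdot)$ are within $\eps$ of $w^\pm_{t+1}(\tilde a)$.
By \eqref{e.azuma}, it fails with probability at most
\[
\big(1+4\exp(C'K^{D_t(p)})\big)\,e^{-n\eps^2/2},
\]
where $C'$ is the constant of Lemma \ref{l.entropy}. For large $C$ and
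$n\ge CK^{D_t(p)}$, this is at most $e^{-n/C}$.

On this event, replacing $a\in\Lip_K$ by its representative changes the
empirical means of $\ell_{t+1}^\pm(a,\cdot)$ by at most $5\eps$, and their
expectations by at most $3\eps$. So these empirical means are within $9\eps$ of
$w_{t+1}^\pm(a)$. As $\ell_{t+1}^-\le\ell\le\ell^+_{t+1}$, the claim follows
after replacing $\eps$ by $\eps/9$.
\end{proof}

\subsection{Convergence}
\label{ss.conv}

\begin{proof}[Proof of Theorem \ref{t.main}]
For (i), choose $b\in\cC$ with $w_t^-(b)\le v_t^*+\eps/2$. Apply Proposition
\ref{p.attain} with $l=w_t^-(b)$ and accuracy $\eps/2$, and recall that
$\cN_{k,K}$ increases with $k$ and $K$. For (ii), let $C\ge1$ be the constant of
Proposition \ref{p.uniform}. For $n\ge C$, apply that proposition with the
Lipschitz constant $(n/C)^{1/D_t(p)}\ge C^{-1}n^{1/D_t(p)}$, and use
$w^-_{t+1}(a)\ge v^*_{t+1}$. After enlarging $C$, both events hold together with
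the stated probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.stairs}]
Fix $\eps>0$. Apply Proposition \ref{p.uniform} with $t-1$ in place of $t$. By
the Borel--Cantelli lemma, almost surely for all large $n$,
\begin{equation}
\label{e.outer}
w_t^-(a)-\eps\le L(a;\cL_n)\le w_t^+(a)+\eps,\qquad a\in\Lip_{K_n}.
\end{equation}
Hence every point of $\cP_{k_n,K_n}(\cL_n)$ is within $\eps$ of $\cP_t$.

Conversely, take a finite $\eps$-net of $\cP_t$ consisting of points of $\cP_t$,
and let $(l,v(b))$ be one of them. We claim that, almost surely for all large
$n$, it is within $2\eps$ of $\cP_{k_n,K_n}(\cL_n)$. If $t<T$, this follows from
Proposition \ref{p.attain} and the Borel--Cantelli lemma, because $k_n/n$ and
$K_n/n^{1/D_t}$ tend to infinity. If $t=T$, then $l=v(b)$. By (S) and the density
of networks, some network feedback $a$ has $|v(a)-v(b)|<\eps$. It belongs to
$\cN_{k_n,K_n}$ for large $n$, and $L(a;\cL_n)\to v(a)$ almost surely. This
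proves the claim.

Letting $\eps\to0$ along a sequence gives the Hausdorff convergence. The limits
of $V^*$ and $G$ follow by taking the infimum of the first coordinate, and the
supremum of the absolute difference of the two coordinates. Finally,
\eqref{e.outer} gives $v_t^*\le w_t^-(A_n)\le L(A_n;\cL_n)+\eps$ for large $n$,
which proves the last assertion.
\end{proof}

For uniform generalization, the critical scale can be settled as well. The
hypothesis on $b$ below only says that the last action matters.

\begin{corollary}
\label{c.iff}
Suppose that $q=p$ and that $w_{T-1}^-(b)<v(b)$ for some $b\in\cC$. Let
$k_n\ge n$ and $K_n\ge1$. Then $G_{k_n,K_n}(\cL_n)\to0$ in probability if and
only if
\[
K_n=o\big(n^{1/D_{T-1}(p)}\big),
\]
and in that case the convergence is almost sure.
\end{corollary}

\begin{proof}
Sufficiency follows from Proposition \ref{p.uniform} with $t=T-1$ and the
Borel--Cantelli lemma, since $w_T^\pm=v$.

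For necessity, write $D:=D_{T-1}(p)$ and $\Delta:=v(b)-w^-_{T-1}(b)$. Suppose
that $K_n^D/n$ is bounded away from zero along a subsequence. Let $C$ be the
constant of Proposition \ref{p.attain} for $t=T-1$, $l=w_{T-1}^-(b)$ and
$\eps=\Delta/4$. Put $n':=\lceil cn\rceil$, where $c\in(0,1)$ is so small that
$Cn'\le n$ and $C(n')^{1/D}\le K_n$ for large $n$ in the subsequence.

Apply the proposition to the first $n'$ trajectories. With probability tending
to one, there is $\hat a\in\cN_{k_n,K_n}$, depending on these trajectories only,
such that
\[
\sum_{i\le n'}\big(v(\hat a)-\ell(\hat a,\Zi)\big)\ge cn\Delta/2 .
\]
Given these trajectories, the same sum over $n'<i\le n$ has mean zero and
variance at most $n$. By Chebyshev's inequality,
$G_{k_n,K_n}(\cL_n)\ge c\Delta/4$ with probability tending to one along the
subsequence.
\end{proof}

\section{Conclusions}
\label{s.concl}

When the actions move the state in all directions, the in-sample value descends
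from $v^*$ to $v_1^*$ through the values $v_t^*$, and the steps occur at
$K\asymp n^{1/D_t}$. Uniform generalization over $K$-Lipschitz feedbacks requires
a sample size of larger order than $K^{D_{T-1}}$, and this is also sufficient.
For long horizons the exponent far exceeds the input dimension $p+d$. A Lipschitz
bound that prevents each network from overfitting on its own therefore need not
prevent overlearning in the closed loop.

Several questions remain open. We have not determined the limit of the in-sample
value when $K^{D_t}/n$ tends to a positive constant. When $q<p$, Theorem
\ref{t.main} only confines the transition between $n^{1/D_t(p)}$ and
$n^{1/D_t(q)}$. Our constants depend on the horizon and on the dimensions, which
are held fixed. Finally, like the theorem of \cite{RS}, our results concern what
the hypothesis space can attain. They do not say which feedback a gradient method
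finds.

\end{document}
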